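\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\xbar}{\overline{\mathbf{x}}}
\newcommand{\regret}{\mathrm{Regret}}

\title{A Short Analysis of Random Scaling and Momentum\\
for Non-smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

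\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with momentum (SGDM) is routinely applied to losses
that have neither convexity nor smoothness. Zhang and Cutkosky proved that it
converges at the optimal rate on such losses once each step is multiplied by an
exponential random variable. Their proof passes through online learning. We give
a direct proof of about one page, for the same algorithm, parameters and output.
Squaring the momentum recursion shows that the momentum is small on average, and
a single geometric random variable turns small momentum into stationarity. The
same two lemmas that support this argument also give a short proof of their
general online-to-non-convex conversion theorem.
\end{abstract}

\section{Introduction}

Much of machine learning comes down to the problem
\[
    \min_{\x\in\RR^d} F(\x)=\E_z[f(\x,z)],
\]
where $F$ is non-convex and is seen only through stochastic gradients
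$\nabla f(\x,z)$. For smooth $F$, stochastic gradient descent reaches a gradient
of norm $\epsilon$ in $O(\epsilon^{-4})$ iterations \citep{ghadimi2013}. For
Lipschitz $F$, even approaching such a point is intractable
\citep{kornowski2022}. \citet{zhang2020} therefore asked only that an average of
gradients within distance $\delta$ have norm at most $\epsilon$, following
\citet{goldstein1977}. The optimal rate for this goal was obtained by
\citet{cutkosky2023}, whose online-to-non-convex conversion (O2NC) lets an
online learner choose the steps.

\citet{zhang2024} replaced the radius $\delta$ by a penalty on the variance of
the averaged points, obtaining the notion of a $(c,\epsilon)$-stationary point.
Their main result is that SGDM with exponential random scaling finds such a point
in the optimal $O(c^{1/2}\epsilon^{-7/2})$ iterations. Its proof has three
substantial parts: a variance estimate for exponentially weighted iterates, a
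conversion theorem involving a sequence of comparators, and a regret bound for
composite online mirror descent.

The later treatments that we know of also go through regret. \citet{ahn2024}
restate the conversion in terms of discounted regret and quote the variance
estimate. The most streamlined is that of \citet{ahn2025}, who combine a general
conversion lemma with a discounted regret bound for mirror descent. They query
gradients at intermediate points and use a non-uniform output index, which
improves the lower-order term. \citet{jiang2026} and \citet{li2026} apply the
discounted conversion to matrix optimizers.

A separate line of work studies momentum through the energy of the heavy ball of
\citet{polyak1964}. \citet{zhang2020} expand the squared norm of the momentum in
a normalized method and match the cross term with the decrease of $F$; their
stochastic rate is not optimal. \citet{mai2020} use an energy estimate for SGDM
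on weakly convex losses. Closest to our argument is the analysis of the
heavy-ball differential equation by \citet{okamura2024}, for objectives with
Lipschitz gradient and Hessian. They bound the integrated squared velocity by the
dissipated energy, identify the velocity with an exponential average of
gradients, and use it to bound the variance of the trajectory.
\citet{hermant2026} carry that plan over to a Nesterov method with exponential
waiting times, under the same smoothness and with exact gradients.

\subsection{Our Contribution}

We show that the plan of \citet{okamura2024} works for randomly scaled SGDM
itself, with noisy gradients and no smoothness. The scaling identity of
\citet{zhang2024} makes the energy balance exact in expectation, so there is no
discretization error to control. The algorithm, that identity, and the
exponential weights that certify stationarity are all due to \citet{zhang2024}.
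What we contribute is a shorter route to their theorems:
\begin{itemize}
    \item We prove their SGDM guarantee (their Theorem 4.2) at full strength and
    with an explicit constant. One squared recursion and one summation by parts
    replace both the conversion theorem and the regret bound. No comparator,
    regularizer or Bregman divergence appears in this proof.

    \item We replace their variance computation (their Propositions B.1 and B.2),
    which evaluates nested weighted sums and treats early and late iterations
    separately, by a coupling and one use of Cauchy--Schwarz.

    \item For arbitrary online learners, we recover their conversion theorem
    (their Theorem 3.3, formally Theorem C.1) in a few more lines, with no loss
    in the constants.
\end{itemize}
None of our proofs relies on a result from these papers.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Notations}
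Norms are Euclidean and $[N]=\{1,\dots,N\}$. We fix $c>0$ and $\beta\in(0,1)$,
and always write $\alpha=1-\beta$.

\paragraph{Stochastic Optimization}
We work in the setting of \citet{zhang2024}.

\begin{assumption}
\label{as:opt}
The function $F:\RR^d\to\RR$ is differentiable and $G$-Lipschitz, and
$F(\x_0)-\inf F\le F^*$, where $G,F^*>0$. Each oracle call uses a fresh sample
$z$, and for every $\x$,
\[
    \E_z\nabla f(\x,z)=\nabla F(\x),\qquad
    \E_z\|\nabla f(\x,z)-\nabla F(\x)\|^2\le\sigma^2.
\]
\end{assumption}

In particular, $\E_z\|\nabla f(\x,z)\|^2\le G^2+\sigma^2$. \citet{zhang2024} also
assume the fundamental theorem of calculus along segments. This holds
automatically, since Lipschitz functions are absolutely continuous on segments.

\subsection{Non-smooth Optimization}

\begin{definition}[\citealp{zhang2024}]
\label{def:stat}
A point $\x$ is $(c,\epsilon)$-stationary if $\|\nabla F(\x)\|_c\le\epsilon$,
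where
\[
    \|\nabla F(\x)\|_c
    =\inf_{\y}\Big\{\|\E\nabla F(\y)\|+c\,\E\|\y-\x\|^2\Big\}
\]
and the infimum runs over random vectors $\y$ with mean $\x$.
\end{definition}

\subsection{Online-to-non-convex Conversion}

In round $n\in[N]$ of Exponentiated O2NC \citep[Algorithm 2]{zhang2024}, a learner
first chooses a direction $\Delta_n$. Then $s_n\sim\mathrm{Exp}(1)$ is drawn
independently of everything so far, and
\begin{equation}
    \x_n=\x_{n-1}+s_n\Delta_n,\qquad \g_n=\nabla f(\x_n,z_n).
    \label{eq:alg}
\end{equation}
The output $\xbar$ is the moving average
\begin{equation}
    \xbar_n=\frac{\alpha}{1-\beta^n}\sum_{t=1}^n\beta^{n-t}\x_t
    \label{eq:out}
\end{equation}
at an index $n$ drawn uniformly from $[N]$, independently of the run. SGDM is one
rule for choosing $\Delta_n$.

\subsection{Paper Organization}

Section~\ref{sec:general} states two lemmas that hold for any rule, followed by
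the conversion theorem. Section~\ref{sec:sgdm} treats SGDM using only the two
lemmas. The proof of the SGDM guarantee is in Appendices~\ref{app:lemmas}
and~\ref{app:sgdm}, and that of the conversion theorem is in
Appendix~\ref{app:o2nc}.

\section{Exponentially Weighted Iterates}
\label{sec:general}

Throughout, Assumption~\ref{as:opt} holds, and the iterates and output follow
\eqref{eq:alg} and \eqref{eq:out}.

\paragraph{Random Scaling}
The exponential scaling makes $\langle\g_n,\Delta_n\rangle$ an unbiased estimate
of the change in $F$ \citep[Lemma 3.1]{zhang2024}. We use this in summed form.

\begin{lemma}
\label{lem:scaling}
If $\E\|\Delta_n\|^2<\infty$ for all $n\in[N]$, then
$\sum_{n=1}^N\E\langle\g_n,\Delta_n\rangle\ge-F^*$.
\end{lemma}

\paragraph{Exponentially Weighted Gradients}
Split the weighted sum $\sum_{t=1}^n\beta^{n-t}\g_t$ into signal and noise:
\[
    \bh_n=\sum_{t=1}^n\beta^{n-t}\nabla F(\x_t),\qquad
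    \be_n=\sum_{t=1}^n\beta^{n-t}\big(\g_t-\nabla F(\x_t)\big).
\]
The terms of $\be_n$ are martingale differences, hence orthogonal in $L^2$.
Therefore
\begin{equation}
    \E\|\be_n\|\le\big(\E\|\be_n\|^2\big)^{1/2}
    \le\frac{\sigma}{\sqrt{1-\beta^2}}\le\frac{\sigma}{\sqrt\alpha}.
    \label{eq:noise}
\end{equation}

\paragraph{A Geometric Lag}
The output is nearly stationary as soon as $\bh_n$ and $\Delta_n$ are small on
average.

\begin{lemma}
\label{lem:lag}
For any rule for choosing $\Delta_n$,
\[
    \E\|\nabla F(\xbar)\|_c\le\frac{G}{\alpha N}
    +\frac1N\sum_{n=1}^N\E\Big[\alpha\|\bh_n\|+\frac{4c}{\alpha^2}\|\Delta_n\|^2\Big].
\]
\end{lemma}

A direct computation is made awkward by the factor $1/(1-\beta^n)$ in
\eqref{eq:out}, which varies with $n$ and is large at first. We avoid it with an
elementary fact: if $K$ is geometric, then the law of $K\bmod n$ is given by
exactly the weights in \eqref{eq:out}. One variable $K$ thus serves every $n$ at
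once, and the only estimate we need is $K\bmod n\le K$.

\subsection{Convergence Analysis}

For a general learner, the right side of Lemma~\ref{lem:lag} can be bounded by
regret. Given $D,\mu>0$, define
\[
    \ell_t(\Delta)=\beta^{-t}\Big(\langle\g_t,\Delta\rangle+\frac\mu2\|\Delta\|^2\Big),
    \qquad
    \regret_n(\bu)=\sum_{t=1}^n\big(\ell_t(\Delta_t)-\ell_t(\bu)\big).
\]
Let $\bu_n=-D\bh_n/\|\bh_n\|$, or any fixed vector of norm $D$ when $\bh_n=0$.

\begin{theorem}
\label{thm:o2nc}
For any learner, any $D>0$ and any $\mu\ge 8cD/\alpha^2$,
\begin{align*}
    \E\|\nabla F(\xbar)\|_c
    &\le\frac{F^*}{DN}+\frac{G+\sigma}{\alpha N}+\sigma\sqrt\alpha+\frac{\mu D}{2}\\
    &\quad+\frac1{DN}\,\E\Big[\beta^{N+1}\regret_N(\bu_N)
    +\alpha\sum_{n=1}^N\beta^n\regret_n(\bu_n)\Big].
\end{align*}
\end{theorem}

Taking $\mu=24cD/\alpha^2$ gives Theorem C.1 of \citet{zhang2024}, with
$G+\sigma$ in place of $2G+\sigma$, and hence their Theorem 3.3. The next section
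does not use this result.

\section{Analyzing SGDM Directly}
\label{sec:sgdm}

For $\eta>0$ and $\theta\in[0,1)$, SGDM is the rule $\Delta_1=0$,
$\Delta_{n+1}=\theta(\Delta_n-\eta\g_n)$. Equivalently,
\begin{equation}
    \m_0=0,\qquad \m_n=\theta\m_{n-1}+\g_n,\qquad \Delta_n=-\eta\theta\,\m_{n-1}.
    \label{eq:sgdm}
\end{equation}
When we square the recursion for $\m_n$, the cross term is a multiple of
$\langle\g_n,\Delta_n\rangle$, which Lemma~\ref{lem:scaling} controls. So the
momentum is small on average. This bounds both quantities in
Lemma~\ref{lem:lag}, because the momentum is both a weighted sum of gradients and
a multiple of the next direction.

\begin{theorem}
\label{thm:energy}
Let $\eta>0$ and $0\le\theta\le\beta$, and put
$B=\big(\frac{2F^*}{\eta N}+G^2+\sigma^2\big)^{1/2}$. Then the rule
\eqref{eq:sgdm} satisfies
\[
    \E\|\nabla F(\xbar)\|_c
    \le B\sqrt{1-\theta}+\sigma\sqrt\alpha+\frac{G}{\alpha N}
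    +\frac{4c\eta^2B^2}{\alpha^3}.
\]
\end{theorem}

\subsection{Recovering the Optimal Rate}

Theorem 4.2 of \citet{zhang2024} follows by substituting their parameters.

\begin{theorem}
\label{thm:sgdm}
Under Assumption~\ref{as:opt}, let $c>0$ and set
\[
    \alpha=\max\Big\{N^{-2/3},\frac{(F^*)^{4/7}c^{2/7}}{(G+\sigma)^{6/7}N^{4/7}}\Big\},
    \qquad \eta=\frac{2F^*}{(G+\sigma)^2N},
    \qquad \mu=\frac{24F^*c}{(G+\sigma)\alpha^{5/2}N}.
\]
Suppose $\alpha<1$. With $\beta=1-\alpha$, $\eta_t=\beta^t\eta$ and
$\mu_t=\beta^{-t}\mu$, run \eqref{eq:alg} with $\Delta_1=0$ and
\begin{equation}
    \Delta_{t+1}=\frac{\Delta_t-\eta_t\beta^{-t}\g_t}
    {1+\eta_t\mu_{t+1}+\eta_t\big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\big)}.
    \label{eq:zc}
\end{equation}
Then
\[
    \E\|\nabla F(\xbar)\|_c\le 43\max\Big\{\frac{G+\sigma}{N^{1/3}},\
    \frac{(F^*)^{2/7}(G+\sigma)^{4/7}c^{1/7}}{N^{2/7}}\Big\}.
\]
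\end{theorem}

The condition $\alpha<1$ includes the range $\alpha\le\frac12$ of the original
statement. For $\epsilon\le G$, the bound is at most $\epsilon$ after
\[
    N=O\big(\max\{(G+\sigma)^3\epsilon^{-3},\ F^*(G+\sigma)^2c^{1/2}\epsilon^{-7/2}\}\big)
\]
iterations. For the matching lower bound, and for the resulting rates on smooth
and second-order smooth objectives, see \citet[Corollary 5.1 and Lemma
2.3]{zhang2024}.

\paragraph{Other momentum constants}
The update \eqref{eq:zc} is \eqref{eq:sgdm} with $\theta=\beta/(1+\eta\mu)$, but
the proof uses only $\alpha\le1-\theta\le50\alpha$. The same bound therefore
holds for $\theta=\beta$, that is, with $\mu=0$. It also holds for the mirror
descent step as written in \citet[Theorem 4.1]{zhang2024}. Solving that step
doubles the last term in the denominator of \eqref{eq:zc}, which gives
$\theta=\beta/(1+\alpha+\eta\mu)$.

\section{Conclusion}

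The optimal rate of randomly scaled SGDM follows from one energy estimate, a
summation by parts, and a geometric lag. Regret remains useful for general
learners, for which we gave a short proof of the conversion theorem. Our direct
argument relies on the direction being a fixed multiple of the momentum. It would
be interesting to find an equally short analysis for adaptive methods such as
Adam, where that multiple depends on past gradients.

\newpage
\appendix

\section{Proofs in Section \ref{sec:general}}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:scaling}}

\begin{proof}
Condition on everything that precedes the draw of $s_n$. The function
$\varphi(s)=F(\x_{n-1}+s\Delta_n)-F(\x_{n-1})$ is differentiable and Lipschitz,
and $\varphi(0)=0$. Integration by parts gives
$\int_0^\infty\varphi(s)e^{-s}\,ds=\int_0^\infty\varphi'(s)e^{-s}\,ds$. Taking
expectations,
\[
    \E[F(\x_n)-F(\x_{n-1})]
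    =\E\langle\nabla F(\x_n),\Delta_n\rangle
    =\E\langle\g_n,\Delta_n\rangle,
\]
where the last step holds because $z_n$ is independent of $(\x_n,\Delta_n)$. Sum
over $n$ and use $F(\x_N)-F(\x_0)\ge-F^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lag}}

\begin{proof}
Let $K$ be independent of the run, with $\PP\{K=k\}=\alpha\beta^k$ for
$k=0,1,\dots$, and write $\E_K$ for the expectation over $K$ alone. Then
$\E K^2=\beta(1+\beta)/\alpha^2\le2/\alpha^2$, and for $0\le k<n$,
\[
    \PP\{K\bmod n=k\}=\sum_{j\ge0}\alpha\beta^{k+jn}=\frac{\alpha\beta^k}{1-\beta^n}.
\]
Hence $\y_n=\x_{n-(K\bmod n)}$ satisfies $\E_K\y_n=\xbar_n$ and
$(1-\beta^n)\E_K\nabla F(\y_n)=\alpha\bh_n$. Since $\|\nabla F\|\le G$, the second
identity gives $\|\E_K\nabla F(\y_n)\|\le\alpha\|\bh_n\|+G\beta^n$. The variance
of $\y_n$ is at most its mean squared distance from $\x_n$, so
Definition~\ref{def:stat} yields
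\begin{equation}
    \|\nabla F(\xbar_n)\|_c\le\alpha\|\bh_n\|+G\beta^n+c\,\E_K\|\x_n-\y_n\|^2.
    \label{eq:cert}
\end{equation}
Now $\x_n-\y_n$ is the sum of the last $K\bmod n$ steps $s_t\Delta_t$, all of
which have $n-K<t\le n$. Each such window contains at most $K$ indices, and each
index lies in at most $K$ windows. By Cauchy--Schwarz,
\[
    \sum_{n=1}^N\|\x_n-\y_n\|^2
    \le\sum_{n=1}^N K\sum_{\substack{t\in[N]\\ n-K<t\le n}}s_t^2\|\Delta_t\|^2
    \le K^2\sum_{t=1}^N s_t^2\|\Delta_t\|^2.
\]
For each $t$, the variables $K$, $s_t$ and $\Delta_t$ are independent, and
$\E s_t^2=2$. So the right side has expectation at most
$\frac4{\alpha^2}\sum_t\E\|\Delta_t\|^2$. Average \eqref{eq:cert} over $n$, take
expectations, and use $\sum_n\beta^n\le1/\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:o2nc}}
\label{app:o2nc}

\begin{proof}
Put $a_t=\langle\g_t,\Delta_t\rangle+\frac\mu2(\|\Delta_t\|^2-D^2)$ and
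$A_n=\sum_{t=1}^n\beta^{n-t}a_t$, with $A_0=0$. By the choice of $\bu_n$,
\[
    R_n:=\beta^n\regret_n(\bu_n)
    =A_n-\langle\bh_n+\be_n,\bu_n\rangle
    \ge A_n+D\|\bh_n\|-D\|\be_n\|.
\]
Since $a_t\ge\frac\mu4\|\Delta_t\|^2-\frac1\mu\|\g_t\|^2-\frac\mu2D^2$, every
$R_n$ has an integrable negative part. If $\E\|\Delta_t\|^2=\infty$ for some
$t\in[N]$, then $\E R_N=\infty$ and there is nothing to prove. We may thus assume
that Lemma~\ref{lem:scaling} applies.

Summing $a_n=A_n-\beta A_{n-1}$ gives
$\beta A_N+\alpha\sum_{n=1}^NA_n=\sum_{n=1}^Na_n$. We drop the non-negative term
$\beta D\|\bh_N\|$ and apply Lemma~\ref{lem:scaling} and \eqref{eq:noise}:
\[
    \E\Big[\beta R_N+\alpha\sum_{n=1}^NR_n\Big]
    \ge D\sum_{n=1}^N\E\Big[\alpha\|\bh_n\|+\frac{\mu}{2D}\|\Delta_n\|^2\Big]
    -F^*-\frac{\mu D^2N}{2}-(1+\alpha N)\frac{D\sigma}{\sqrt\alpha}.
\]
Divide by $DN$. The theorem follows from Lemma~\ref{lem:lag}, because
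$\frac\mu{2D}\ge\frac{4c}{\alpha^2}$ and
$\frac{\sigma}{\sqrt\alpha N}\le\frac{\sigma}{\alpha N}$.
\end{proof}

\section{Proofs in Section \ref{sec:sgdm}}
\label{app:sgdm}

\subsection{Proof of Theorem \ref{thm:energy}}

\begin{proof}
The vectors $\m_n$ and $\Delta_n$ are fixed linear combinations of the $\g_t$, so
they are square integrable. Squaring \eqref{eq:sgdm} gives
\[
    \|\m_n\|^2-\theta^2\|\m_{n-1}\|^2
    =\|\g_n\|^2-\frac2\eta\langle\g_n,\Delta_n\rangle.
\]
Sum over $n$ and take expectations. By $\m_0=0$ and Lemma~\ref{lem:scaling}, we
get $(1-\theta^2)\sum_{n=1}^N\E\|\m_n\|^2\le NB^2$. In particular,
\begin{equation}
    \frac1N\sum_{n=1}^N\E\|\m_n\|^2\le\frac{B^2}{1-\theta}.
    \label{eq:energy}
\end{equation}
Since $\|\Delta_n\|\le\eta\|\m_{n-1}\|$ and $1-\theta\ge\alpha$, this bounds the
directions:
\begin{equation}
    \frac1N\sum_{n=1}^N\E\|\Delta_n\|^2\le\frac{\eta^2B^2}{\alpha}.
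    \label{eq:steps}
\end{equation}
To bound the gradients, substitute $\g_t=\m_t-\theta\m_{t-1}$ and collect terms:
\[
    \bh_n+\be_n=\sum_{t=1}^n\beta^{n-t}\g_t
    =\m_n+(\beta-\theta)\sum_{t=1}^{n-1}\beta^{n-1-t}\m_t.
\]
Apply the triangle inequality and sum over $n$. Each $\|\m_t\|$ receives total
weight at most $1+\frac{\beta-\theta}{\alpha}=\frac{1-\theta}{\alpha}$. By
\eqref{eq:noise}, and then Cauchy--Schwarz and \eqref{eq:energy},
\begin{equation}
    \frac\alpha N\sum_{n=1}^N\E\|\bh_n\|
    \le\frac{1-\theta}{N}\sum_{n=1}^N\E\|\m_n\|+\sigma\sqrt\alpha
    \le B\sqrt{1-\theta}+\sigma\sqrt\alpha.
    \label{eq:grads}
\end{equation}
Inserting \eqref{eq:steps} and \eqref{eq:grads} into Lemma~\ref{lem:lag} proves
the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgdm}}

\begin{proof}
The numerator in \eqref{eq:zc} is $\Delta_t-\eta\g_t$ and the denominator is
$(1+\eta\mu)/\beta$. So the update is \eqref{eq:sgdm} with
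$\theta=\beta/(1+\eta\mu)\le\beta$.

Write $L=G+\sigma$ and $q=c(F^*)^2/(L^3N^2)$. The definition of $\alpha$ gives
$1/N\le\alpha^{3/2}$ and $q\le\alpha^{7/2}$. Consequently,
\[
    B^2=L^2+G^2+\sigma^2\le2L^2,\qquad
    c\eta^2=\frac{4q}{L}\le\frac{4\alpha^{7/2}}{L},\qquad
    \eta\mu=\frac{48q}{\alpha^{5/2}}\le48\alpha.
\]
In particular, $1-\theta=\frac{\alpha+\eta\mu}{1+\eta\mu}\le50\alpha$. Bounding
the four terms of Theorem~\ref{thm:energy} in order,
\[
    \E\|\nabla F(\xbar)\|_c
    \le10L\sqrt\alpha+\sigma\sqrt\alpha+G\sqrt\alpha+32L\sqrt\alpha
    =43L\sqrt\alpha.
\]
Finally,
$L\sqrt\alpha=\max\{LN^{-1/3},\ (F^*)^{2/7}L^{4/7}c^{1/7}N^{-2/7}\}$.
\end{proof}

\end{document}
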